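\documentclass[a4paper,11pt]{article}
\usepackage[margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\N}{\mathbb{N}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\F}{\mathbb{F}}
\renewcommand{\F}{\mathbb{F}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\fp}{\mathfrak{p}}
\newcommand{\fm}{\mathfrak{m}}
\newcommand{\vb}{\boldsymbol{b}}
\newcommand{\vk}{\boldsymbol{k}}
\newcommand{\vu}{\boldsymbol{u}}
\newcommand{\vw}{\boldsymbol{w}}
\newcommand{\vx}{\boldsymbol{x}}
\newcommand{\vy}{\boldsymbol{y}}
\newcommand{\vz}{\boldsymbol{z}}
\newcommand{\vX}{\boldsymbol{X}}
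\newcommand{\vn}{\boldsymbol{\nu}}
\DeclareMathOperator{\trdeg}{trdeg}
\DeclareMathOperator{\rank}{rank}

\title{The Continuous Skolem Problem Outside a Sparse Set of Times}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Chonev, Ouaknine, and Worrell proved that, subject to Schanuel's
Conjecture, one can decide whether the solution of a linear
differential equation with constant algebraic coefficients and
algebraic initial values vanishes somewhere in a bounded interval.
Under the same hypothesis we extend their theorem to almost all of the
time axis. We construct one computable union $S$ of unit intervals, of
density one, such that the existence of a zero in $S$ is decidable.
There is no restriction on the order of the equation, the number of
its frequencies, or the multiplicities of its characteristic roots.
For equations with simple roots, $S$ can be chosen to omit only
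$T^{o(1)}$ of the first $T$ unit intervals. Both results hold more
generally for reachability of semi-algebraic sets. They rest on an
unconditional and effective dichotomy: either the times at which a
linear system visits a semi-algebraic set have bounded gaps, or they
meet $O(T^{1-\delta})$ of the first $T$ unit intervals for some
$\delta>0$, and $T^{o(1)}$ of them if the system is diagonalisable.
We do not settle decidability on the whole half-line.
\end{abstract}

\section{Introduction}

Let $f:\R_{\geq0}\to\R$ solve the differential equation
\begin{equation}\label{eq:ode}
 f^{(n)}+a_{n-1}f^{(n-1)}+\dots+a_0f=0,
\end{equation}
where the coefficients and the initial values
$f(0),\dots,f^{(n-1)}(0)$ are real algebraic numbers. Deciding whether
$f$ vanishes somewhere in a given interval is known as the
\emph{Continuous Skolem Problem}~\cite{BDJB}. It is the case of a
hyperplane in the \emph{reachability problem}, which asks whether a
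trajectory of $\vx'(t)=A\vx(t)$ enters a given semi-algebraic set.
Questions about the guards of linear hybrid automata and about the
transient distributions of continuous-time Markov chains take this
form. The imaginary parts of the eigenvalues of $A$ are called
\emph{frequencies}. We call an instance \emph{simple} if $A$ is
diagonalisable over $\C$. For~\eqref{eq:ode} this means that no
characteristic root is repeated.

The main theorem of Chonev, Ouaknine, and Worrell~\cite{COW16} is that
Schanuel's Conjecture implies decidability of the Continuous Skolem
Problem on bounded intervals. They reduce the unbounded problem to the
bounded one when the frequencies span a $\Q$-vector space of dimension
at most one, or of dimension two for simple instances. They also show
that an algorithm for all instances of dimension two would compute the
Diophantine-approximation type of every real algebraic number. Their
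later paper~\cite{COW23} handles equations of order at most $8$. A
proof of Schanuel's Conjecture was announced in December
2026~\cite{OAI}. We do not rely on it, and we state the conjecture as
a hypothesis wherever it is used. The conjecture excludes certain
exact coincidences but gives no estimate for near coincidences at
large times, and these are the difficulty in the unbounded problem.

Our main result, Theorem~\ref{thm:main}, extends the theorem
of~\cite{COW16} to an unbounded set of times, for all instances at
once. Call an interval $[m,m+1]$ with $m\in\N$ a \emph{window}. We
construct a decidable set of windows of density one, independent of
the instance, on whose union reachability is decidable subject to
Schanuel's Conjecture. For simple instances, with any number of
frequencies, it suffices to discard $T^{o(1)}$ of the first $T$
windows. It matters that we count whole windows: the zeros of all
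non-zero solutions of all equations~\eqref{eq:ode} form a countable
set, so discarding a set of small measure would make the problem
trivial.

The set of windows is obtained by diagonalisation from an
unconditional dichotomy, Theorem~\ref{thm:dichotomy}, which is where
the work lies. Given any instance, we decide whether the visits to the
target have bounded gaps. If they do not, we compute $\delta>0$ and a
threshold beyond which at most $T^{1-\delta}$ of the first $T$ windows
contain a visit. For simple instances the same holds with
$T^\varepsilon$, for every $\varepsilon>0$. Without simplicity, no
single $\delta$ works for all instances (Appendix~\ref{sec:sharp}).

The proof has two steps. In Section~\ref{sec:codim} we show that,
unless the visits have bounded gaps, each late visit brings a linear
flow on a torus close to a fixed subvariety of codimension at least
two. With two frequencies this subvariety is finite and Baker's
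Theorem applies, as in~\cite{COW16}. With three or more it can have
positive dimension. In Section~\ref{sec:count} we bound the number of
close approaches to such a subvariety. We show that arbitrarily large
clusters of them would contradict Ax's theorem~\cite{Ax} over a
non-Archimedean field. The argument uses only properties of a cluster
that are first-order over the real field, and this makes the bounds
computable.

The idea of deciding the existence of zeros within one fixed large set
is due to Luca, Ouaknine, and Worrell, who introduced \emph{universal
Skolem sets} for linear recurrence sequences~\cite{LOW21} and later
found one of density one~\cite{LOW25}. Proofs that the discrete Skolem
Problem is decidable have since appeared; see~\cite{Kra} and the
concurrent work discussed there. Those proofs rest on height
inequalities for algebraic points, whereas the points of a continuous
trajectory are in general transcendental.

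Our counting argument uses the determinant method of Bombieri and
Pila~\cite{BP}, in a rigid-analytic form of the kind studied by
Binyamini and Kato~\cite{BK}. Pairing such a method with Ax's theorem
is a familiar strategy. The closest results that we know are those of
Yao~\cite{Yao}, who gives a polylogarithmic bound for the number of
\emph{exact} common zeros of coprime exponential polynomials, and of
Habegger~\cite{Hab}, who gives bounds of the shape $T^\varepsilon$ for
algebraic points \emph{near} a definable set. We need to count
approximate solutions, with computable constants and uniformly in the
position of the time interval, and so we give a direct proof.

\section{Mathematical Background}

\subsection{Instances and Windows}\label{sec:instances}

Semi-algebraic sets are always defined by polynomials with real
algebraic coefficients. An \emph{instance} consists of an $n\times n$
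matrix $A$ and a vector $\vx_0$, both with real algebraic entries, and
a semi-algebraic set $Y\subseteq\R^n$. Its set of \emph{visits} is
\[ H=\{t\geq0: e^{At}\vx_0\in Y\}. \]
A subset of $\R_{\geq0}$ has \emph{bounded gaps} if, for some $L$, it
meets every subinterval of $\R_{\geq0}$ of length $L$. For
$D\subseteq\N$ we write $D(T)$ for the cardinality of $D\cap[0,T]$.

Let $\T$ be the unit circle in $\C$, viewed as a semi-algebraic subset
of $\R^2$. Let $r_1,\dots,r_p$ be the real parts of the eigenvalues of
$A$. Compute $\Q$-linearly independent real algebraic numbers
$\vb=(b_1,\dots,b_s)$ of which every frequency is an integer linear
combination. We may add further numbers to arrange that $s\geq2$. Put
\[ \vu(t)=(t,e^{r_1t},\dots,e^{r_pt}),\qquad
   e^{i\vb t}=(e^{ib_1t},\dots,e^{ib_st})\in\T^s. \]
For a simple instance we omit the coordinate $t$ from $\vu(t)$. The
Jordan form of $A$ expresses $e^{At}\vx_0$ polynomially in $\vu(t)$
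and the real and imaginary parts of $e^{i\vb t}$. We can therefore
compute a semi-algebraic set $\Gamma$ of pairs $(\vu,\vz)$, with
$\vz\in\T^s$, such that
\begin{equation}\label{eq:Gamma}
 H=\{t\geq0:(\vu(t),e^{i\vb t})\in\Gamma\}.
\end{equation}

By Kronecker's theorem and compactness of $\T^s$, the set
$\{t\geq0:e^{i\vb t}\in U\}$ has bounded gaps whenever
$U\subseteq\T^s$ is open and non-empty. We also use the fact that a
non-zero Laurent polynomial cannot vanish on such a set $U$.

The following facts about semi-algebraic sets are
standard~\cite{BPR,vdD}. Projections are computable and emptiness is
decidable. The projection of a semi-algebraic set has a semi-algebraic
section. The domain of a semi-algebraic function splits into finitely
many semi-algebraic pieces, on each of which the function is
continuous.

\subsection{Transcendence Theory}

Schanuel's Conjecture asserts that
$\trdeg_\Q\Q(x_1,\dots,x_n,e^{x_1},\dots,e^{x_n})\geq n$ for all
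$\Q$-linearly independent $x_1,\dots,x_n\in\C$. It enters our
arguments only through the next theorem.

\begin{theorem}[{\cite[Section 3]{COW16}}]\label{thm:COW}
Assume Schanuel's Conjecture. Given $f$ as in~\eqref{eq:ode} and
rationals $0\leq c\leq d$, one can decide whether $f$ has a zero in
$[c,d]$.
\end{theorem}

Appendix~\ref{sec:bounded} contains the routine extension to
semi-algebraic targets.

\begin{lemma}\label{lem:bounded}
Assume Schanuel's Conjecture. Given an instance and rationals
$0\leq c\leq d$, one can decide whether $H$ meets $[c,d]$.
\end{lemma}

The differential analogue of the conjecture is a theorem of Ax.

\begin{theorem}[{\cite[Theorem 3]{Ax}}]\label{thm:Ax}
Let $L$ be a field of characteristic zero with derivations
$\partial_1,\dots,\partial_a$ whose common kernel is $F$. Let
$x_1,\dots,x_h\in L$ be $\Q$-linearly independent modulo $F$, and let
$z_1,\dots,z_h\in L^\times$ satisfy
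$\partial_\mu z_l=z_l\,\partial_\mu x_l$ for all $\mu$ and $l$. Then
\[ \trdeg_F F(x_1,\dots,x_h,z_1,\dots,z_h)
   \geq h+\rank(\partial_\mu x_l). \]
\end{theorem}

We also need Liouville's inequality. Let $\omega_1,\dots,\omega_d$ be
algebraic integers forming a $\Q$-basis of a real number field. The
norm of a non-zero algebraic integer has absolute value at least $1$.
Hence we can compute a rational $c_0>0$ such that, for all integers
$\gamma_1,\dots,\gamma_d$,
\begin{equation}\label{eq:liouville}
 \gamma_1=\dots=\gamma_d=0\qquad\text{or}\qquad
 \Big|\sum_l\omega_l\gamma_l\Big|\cdot\max_l|\gamma_l|^{d-1}\geq c_0 .
\end{equation}

\subsection{Tate Algebras}\label{sec:tate}

Let $\F\supseteq\C$ be an algebraically closed field, complete for a
non-Archimedean absolute value $\|\cdot\|$ that is trivial on $\C$.
Let $\rho<1$ be the absolute value of some non-zero element. The power
series $\sum_\alpha c_\alpha\vX^\alpha$ in $\vX=(X_1,\dots,X_s)$ with
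$\|c_\alpha\|\rho^{|\alpha|}\to0$ form a Banach algebra $\cT$ under
the norm $\max_\alpha\|c_\alpha\|\rho^{|\alpha|}$. Its elements can be
evaluated at any $\vx\in\F^s$ with $\|\vx\|\leq\rho$. (For vectors we
always use the maximum norm.) Note that $\exp(iX_l)$ is a unit of
$\cT$.

We use the following facts from~\cite[Sections 2.2 and 2.3]{Bosch}.
The ring $\cT$ is Noetherian and its ideals are closed. For a prime
ideal $\fp$, the quotient $\cB=\cT/\fp$ has a \emph{Noether
normalisation}. This means that there are $v_1,\dots,v_a\in\cT$ of
norm at most $1$ such that the substitution $V_\mu\mapsto v_\mu$
embeds $\cT_a$ in $\cB$ and makes $\cB$ a finitely generated
$\cT_a$-module. Here $\cT_a$ is the algebra of power series in
$V_1,\dots,V_a$ whose coefficients tend to zero. After a translation
of the $V_\mu$ we may assume that the $v_\mu$ have no constant term,
and then
\begin{equation}\label{eq:schwarz}
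 \|v_\mu(\vx)\|\leq\rho\qquad\text{whenever }\|\vx\|\leq\rho^2 .
\end{equation}
Fix generators $g_1,\dots,g_r$ of $\cB$ as a $\cT_a$-module. We use
the same symbol for an element of $\cT$ and its image in $\cB$.

\begin{lemma}\label{lem:derivations}
Suppose that $\fp$ has a zero $\vx$ with $\|\vx\|\leq\rho$. Then the
fraction field $L$ of $\cB$ has derivations
$\partial_1,\dots,\partial_a$ with common kernel $\F$ such that
$\partial_\mu\exp(iX_l)=i\exp(iX_l)\,\partial_\mu X_l$ for all $\mu$
and $l$, and $\rank(\partial_\mu X_l)=a$.
\end{lemma}
\begin{proof}
The derivation $\partial/\partial V_\mu$ of $\cT_a$ extends uniquely
to a derivation $\partial_\mu$ of $L$, which is finite over the
fraction field of $\cT_a$. If an element is killed by every
$\partial_\mu$, then so are the coefficients of its minimal
polynomial. These coefficients are iterated Laurent series in the
$V_\mu$, so they lie in $\F$. Hence the element does too.

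We claim that for $g\in\cT$ the difference
\[ \epsilon(g)=\partial_\mu g-
   \sum_l\frac{\partial g}{\partial X_l}\,\partial_\mu X_l\in L \]
is zero. The map $\epsilon$ is a derivation that vanishes on
polynomials. It takes values in the finitely generated torsion-free
$\cB$-module $\mathcal{M}=\cB+\sum_\lambda\cB\,\partial_\mu g_\lambda$.
Let $\fm\subseteq\cT$ be the ideal of $\vx$. By Taylor expansion,
$\cT=\F[\vX]+\fm^{n+1}$ for every $n$. Thus
$\epsilon(\cT)\subseteq\bigcap_n\fm^n\mathcal{M}$, which is zero by
Krull's intersection theorem. This proves the claim.

Taking $g=\exp(iX_l)$ gives the required identity. Taking
$g=v_1,\dots,v_a$ shows that the matrix $(\partial_\mu X_l)$, which
has $a$ rows, has a right inverse.
\end{proof}

\section{Reduction to Codimension Two}\label{sec:codim}

Fix an instance, in the form~\eqref{eq:Gamma}. A \emph{rate} is a
function $\eta(t)=C\lambda^t$ if the instance is simple, and
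$\eta(t)=C/t$ otherwise, where $C\geq1$ and $0<\lambda<1$ are
rational. The following lemma is a version, with parameters, of the
comparison of leading terms in~\cite[Appendix B]{COW16}.

\begin{lemma}\label{lem:leading}
Let $\Sigma$ be a semi-algebraic set of pairs $(\vu,\vy)$ with
$\vy\in\T^k$. Exactly one of the following holds, and we can decide
which.
\begin{enumerate}
\item[(i)] There are $t_0$ and a non-empty open set $U\subseteq\T^k$
such that $(\vu(t),\vy)\in\Sigma$ for all $t\geq t_0$ and $\vy\in U$.
\item[(ii)] There are a rate $\eta$ and a non-zero Laurent polynomial
$Q$ with algebraic coefficients such that $|Q(\vy)|\leq\eta(t)$
whenever $t\geq1$ and $(\vu(t),\vy)\in\Sigma$.
\end{enumerate}
In case (ii) we can compute $\eta$ and $Q$. If a finite union of
semi-algebraic sets satisfies (i), then so does one of the sets.
\end{lemma}
\begin{proof}
The set $\Sigma$ is defined by a Boolean combination of sign
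conditions on finitely many polynomials $G$. For each of them, collect
terms to obtain
\[ G(\vu(t),\vy)=\sum_{(r,j)}e^{rt}t^j\,G_{r,j}(\vy), \]
where the pairs $(r,j)$ are distinct and the $G_{r,j}$ are non-zero
Laurent polynomials that are real on $\T^k$. If the sum is empty, we
replace the sign conditions on $G$ by their truth values and discard
$G$. Otherwise let $(r,j)$ be the lexicographically largest pair and
put $G^*=G_{r,j}$. We can compute a rate $\eta_0$ such that, for every
remaining $G$,
\[ \big|e^{-rt}t^{-j}G(\vu(t),\vy)-G^*(\vy)\big|\leq\eta_0(t)
   \qquad(t\geq1,\ \vy\in\T^k). \]
The decay is exponential for simple instances because only $j=0$
occurs.

Now decide whether there is $\vy\in\T^k$ at which no $G^*$ vanishes
and the signs of the $G^*$ satisfy the formula defining $\Sigma$. If
there is, then (i) holds on a neighbourhood of $\vy$. Suppose that
there is not, and let $(\vu(t),\vy)\in\Sigma$ with $t\geq1$. Then
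$|G^*(\vy)|\leq\eta_0(t)$ for some $G$, since otherwise every
$G^*(\vy)$ would be non-zero and have the sign of $G(\vu(t),\vy)$. So
(ii) holds with $Q=\prod_GG^*$ and a constant multiple of $\eta_0$.

If (i) and (ii) both held then $Q$ would vanish on $U$, which is
impossible. Finally, (ii) passes to finite unions by multiplying the
polynomials $Q$, and this gives the last assertion.
\end{proof}

\begin{proposition}\label{prop:codim}
There is an algorithm that, given an instance, either correctly
reports that $H$ has bounded gaps, or returns a rate $\eta$ and
Laurent polynomials $Q_1,\dots,Q_s$ with algebraic coefficients such
that
\begin{enumerate}
\item[(1)] the common zero set of $Q_1,\dots,Q_s$ in $(\C^\times)^s$
has dimension at most $s-2$, and
\item[(2)] $\max_l|Q_l(e^{i\vb t})|\leq\eta(t)$ for all $t\in H$ with
$t\geq1$.
\end{enumerate}
\end{proposition}
\begin{proof}
Let $\Gamma_l$ be the projection of $\Gamma$ that forgets the
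coordinate $z_l$. We apply Lemma~\ref{lem:leading} to $\Gamma$ and to
$\Gamma_1,\dots,\Gamma_s$, and distinguish three cases.

\medskip\noindent\textbf{Case I: $\Gamma$ satisfies (i).}
Then $H$ has bounded gaps by Kronecker's theorem.

\medskip\noindent\textbf{Case II: every $\Gamma_l$ satisfies (ii).}
We obtain non-zero Laurent polynomials $Q_1,\dots,Q_s$ satisfying (2)
for a common rate, where $Q_l$ does not involve $z_l$. A component of
dimension $s-1$ of their zero set would give an irreducible common
factor. The difference between the largest and smallest exponent of
$z_l$ is additive under multiplication, and it is zero for $Q_l$.
Every common factor is therefore a monomial, and hence a unit. This
proves (1).

\medskip\noindent\textbf{Case III: $\Gamma$ satisfies (ii) and some
$\Gamma_l$ satisfies (i).}
We show that $H$ has bounded gaps. The idea is that the target
contains a moving piece of hypersurface in $\T^s$ which settles down
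to a limit, and the flow must cross that limit.

Say $l=s$, and write points of $\T^s$ as $(\vy,z)$ with
$\vy\in\T^{s-1}$. Let $P$ be the Laurent polynomial given by (ii) for
$\Gamma$. We may assume that it has no negative powers of $z$. Choose
a semi-algebraic function $\xi:\Gamma_s\to\T$ whose graph lies in
$\Gamma$, and split $\Gamma_s$ into pieces on which $\xi$ is
continuous. One piece satisfies (i). Thus
$\xi_t(\vy):=\xi(\vu(t),\vy)$ is defined and continuous for
$(t,\vy)\in[t_0,\infty)\times U$, where $U$ is open and non-empty.
Moreover $P(\vy,\xi_t(\vy))\to0$ uniformly on $U$ as $t\to\infty$.

Outside the zero set of some non-zero Laurent polynomial in $\vy$, the
degree and the number of distinct roots of $P(\vy,\cdot)$ are
constant. So we can shrink $U$ to a ball on which the leading
coefficient of $P(\vy,\cdot)$ is bounded away from zero, and its
distinct roots are continuous functions of $\vy$ that are bounded away
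from each other. The distance from $\xi_t(\vy)$ to the nearest root
then tends uniformly to zero. For $t_1$ large, connectedness of
$[t_1,\infty)\times U$ implies that the nearest root is given by the
same function throughout this set. Hence $\xi_t$ converges uniformly
to a continuous function $\xi_\infty:U\to\T$ with
$P(\vy,\xi_\infty(\vy))=0$.

For $\vy\in U$ put
\[ g(\vy,z)=\arg\frac{z}{\xi_\infty(\vy)},\qquad
   g_t(\vy,z)=\arg\frac{z}{\xi_t(\vy)}, \]
with values in $(-\pi,\pi]$. Let $\Omega$ be the open subset of
$U\times\T$ on which $|g|<2$. On $\Omega$ the functions $g_t$ converge
uniformly to $g$, and for large $t$ they are jointly continuous in
$(t,\vy,z)$.

Pick a point $\vw$ on the graph of $\xi_\infty$. The analytic function
$\sigma\mapsto P(\vw e^{i\vb\sigma})$ is not identically zero, because
distinct monomials of $P$ give distinct exponentials in $\sigma$. So
there is a small $\sigma_1>0$ such that $P(\vw e^{i\vb\sigma_1})\neq0$
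and the arc $\{\vw e^{i\vb\sigma}:0\leq\sigma\leq\sigma_1\}$ lies in
the part of $\Omega$ where $|g|<1$. Write $g(\vw e^{i\vb\sigma_1})=2c$.
Then $c\neq0$, since $P$ vanishes wherever $g$ does.

Let $U'$ be the set of $\vz\in\T^s$ such that
$\vz e^{i\vb\sigma}\in\Omega$ for all $\sigma\in[0,\sigma_1]$ and
\[ g(\vz)/c<-\tfrac12,\qquad g(\vz e^{i\vb\sigma_1})/c>\tfrac12 . \]
This set is open. It contains the point obtained from $\vw$ by
multiplying the last coordinate by $e^{-ic}$. If $t$ is large and
$e^{i\vb t}\in U'$, then the continuous function
$t'\mapsto g_{t'}(e^{i\vb t'})$ has opposite signs at $t$ and
$t+\sigma_1$, so it vanishes at some $t'$ in between. The point
$(\vu(t'),e^{i\vb t'})$ then lies on the graph of $\xi$, and so
$t'\in H$. The times $t$ with $e^{i\vb t}\in U'$ have bounded gaps,
and therefore so does $H$.
\end{proof}

\section{Counting Close Approaches}\label{sec:count}

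In this section $\vb$ is a tuple of $s\geq2$ real algebraic numbers
that are linearly independent over $\Q$, and $Q_1,\dots,Q_s$ are
Laurent polynomials with algebraic coefficients whose common zero set
has dimension at most $s-2$. Our goal is the following estimate.

\begin{proposition}\label{prop:count}
Given $\vb$, $Q_1,\dots,Q_s$, and an integer $q\geq1$, one can compute
an integer $N\geq\max(q,2)$ with the following property. For every
integer $R\geq N$, among any $R^q$ consecutive windows there are at
most $2N(7R)^s$ that contain a time $t$ with
$\max_l|Q_l(e^{i\vb t})|\leq R^{-N}$.
\end{proposition}

\subsection{Configurations}

Let $K=\Q(b_1,\dots,b_s)$, and fix $\omega_1,\dots,\omega_d$ and $c_0$
as in~\eqref{eq:liouville} for this field. Write
$Q_l=\sum_{\vn}c_{l,\vn}\vz^{\vn}$ and define the Taylor polynomials
\[ Q_l^{[n]}(\vw,\vx)=\sum_{\vn}c_{l,\vn}\vw^{\vn}
   \sum_{m=0}^n\frac{(i\,\vn\cdot\vx)^m}{m!} . \]
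Put $Q_l^{[\infty]}(\vw,\vx)=Q_l(\vw e^{i\vx})$. Compute an integer
$C_0\geq\max_l\sum_{\vn}|c_{l,\vn}|\,e^{|\nu_1|+\dots+|\nu_s|}$. For
$\vw\in\T^s$, $|\vx|\leq1$, and $n\leq n'\leq\infty$ we have
\begin{equation}\label{eq:taylor}
 \big|Q_l^{[n']}(\vw,\vx)-Q_l^{[n]}(\vw,\vx)\big|\leq C_0|\vx|^{n+1}.
\end{equation}

For $N\geq2$, an \emph{$N$-configuration} consists of real numbers $R$
and $\varpi$, a point $\vw\in\T^s$, and, for $j=1,\dots,N$, a real
number $\tau_j$ and vectors $\vx_j,\vk_j\in\R^s$, subject to four
conditions.
\begin{enumerate}
\item[(C1)] $R\geq N$ and $6\leq\varpi\leq7$. Also $|\tau_j|\leq R^q$
for all $j$, and $|\tau_j-\tau_{j'}|\geq1$ for $j\neq j'$.
\item[(C2)] $\vx_j=\tau_j\vb-\varpi\vk_j$ and $|\vx_j|\leq1/R$ for all
$j$.
\item[(C3)] $|Q_l^{[N]}(\vw,\vx_j)|\leq(C_0+1)R^{-N}$ for all $j$ and
$l$.
\item[(C4)] Statement~\eqref{eq:liouville} holds whenever
$\gamma_1,\dots,\gamma_d$ are the values at $(\vk_1,\dots,\vk_N)$ of
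polynomials of degree at most $N$ with integer coefficients in
$[-N,N]$.
\end{enumerate}
In the application $\varpi$ is $2\pi$ and the $\vk_j$ are integer
vectors. The definition asks for neither. Consequently the existence
of an $N$-configuration amounts to non-emptiness of a semi-algebraic
set, and is decidable.

\begin{lemma}\label{lem:config}
For all sufficiently large $N$ there is no $N$-configuration.
\end{lemma}

\begin{proof}[Proof of Proposition~\ref{prop:count}, given
Lemma~\ref{lem:config}]
Search for $N\geq\max(q,2)$ such that there is no $N$-configuration.
Suppose that, for some integer $R\geq N$, more than $2N(7R)^s$ of
$R^q$ consecutive windows contain a time as in the statement. Choose
one such time in each. By keeping only the even or only the odd
windows, we obtain more than $N(7R)^s$ times at mutual distance at
least $1$.

The torus $(\R/2\pi\Z)^s$ is covered by $(7R)^s$ cubes of side $1/R$.
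So there are $N$ of these times, say $t_1,\dots,t_N$, for which the
points $t_j\vb$ lie in one cube. Put $\varpi=2\pi$,
$\vw=e^{i\vb t_1}$, and $\tau_j=t_j-t_1$. Then (C1) holds, and (C2)
holds for suitable $\vk_j\in\Z^s$. Condition (C3) follows
from~\eqref{eq:taylor}, since $\vw e^{i\vx_j}=e^{i\vb t_j}$. Condition
(C4) holds because the $\vk_j$ are integral. We have found an
$N$-configuration, contrary to the choice of $N$.
\end{proof}

The rest of the section proves Lemma~\ref{lem:config}. Suppose for a
contradiction that there is an $N$-configuration for each $N$ in an
infinite set. Choose one for each such $N$, and write $R_N$ for its
parameter $R$.

\subsection{Passing to the Limit}

We use the asymptotic numbers of Robinson~\cite{LR}. Fix a
non-principal ultrafilter $\mathcal{U}$ on our set of indices $N$. For
a sequence $\alpha=(\alpha_N)$ of complex numbers put
\[ \|\alpha\|=\lim_{\mathcal{U}}|\alpha_N|^{1/\log R_N}\in[0,\infty]. \]
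Since $R_N\to\infty$, we have
$\|\alpha+\beta\|\leq\max(\|\alpha\|,\|\beta\|)$. The sequences with
$\|\alpha\|<\infty$, modulo those with $\|\alpha\|=0$, form a field on
which $\|\cdot\|$ is a non-Archimedean absolute value. This absolute
value is trivial on the constant sequences $\C$. Let $\F$ be the
completion of an algebraic closure of the field, for some extension of
the absolute value. Put $\rho=e^{-1/2}=\|(R_N^{-1/2})\|$. We are now
in the setting of Section~\ref{sec:tate}.

For fixed $j\geq1$, the data $\tau_j,\vx_j,\vk_j$ are defined in all
but finitely many of the configurations. They therefore determine
$\tau_j\in\F$ and $\vx_j,\vk_j\in\F^s$. Likewise we obtain
$\varpi\in\F$ and $\vw\in(\F^\times)^s$. By (C1) and (C2) the $\tau_j$
are distinct, and
\begin{equation}\label{eq:limit}
 \vx_j=\tau_j\vb-\varpi\vk_j,\qquad\|\varpi\|=1,\qquad
 \|\vx_j\|\leq\rho^2,\qquad\|\vk_j\|\leq e^q .
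\end{equation}
By (C3) and~\eqref{eq:taylor}, we have
$\|Q_l^{[n]}(\vw,\vx_j)\|\leq e^{-n-1}$ for each fixed $n$. Letting
$n\to\infty$ gives the exact equations
\begin{equation}\label{eq:exact}
 Q_l(\vw\exp(i\vx_j))=0\qquad\text{for all $j$ and $l$},
\end{equation}
where $\exp$ is the exponential series over $\F$, applied to each
coordinate.

Let $\cZ\subseteq\F$ be the ring generated by the coordinates of all
the $\vk_j$. Condition (C4) implies that
\begin{equation}\label{eq:liouF}
 \Big\|\sum_l\omega_l\gamma_l\Big\|\cdot\max_l\|\gamma_l\|^{d-1}\geq1
 \qquad\text{for $\gamma_1,\dots,\gamma_d\in\cZ$ not all zero}.
\end{equation}
In particular, elements of $K$ that are linearly independent over $\Q$
remain so over $\cZ$. Furthermore, let $G$ be a polynomial over $K$.
Clearing denominators and expanding its coefficients in the basis
$\omega_1,\dots,\omega_d$, we see from~\eqref{eq:limit}
and~\eqref{eq:liouF} that
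\begin{equation}\label{eq:lower}
 G(\vk_1,\dots,\vk_m)=0\qquad\text{or}\qquad
 \|G(\vk_1,\dots,\vk_m)\|\geq e^{-q(d-1)\deg G}.
\end{equation}

\begin{lemma}\label{lem:distinct}
If $j\neq j'$, then there are no two linearly independent vectors
$\vn,\vn'\in\Z^s$ with
$\vn\cdot(\vx_j-\vx_{j'})=\vn'\cdot(\vx_j-\vx_{j'})=0$.
\end{lemma}
\begin{proof}
Suppose that there are, and put $\tau=\tau_j-\tau_{j'}$ and
$\vk=\vk_j-\vk_{j'}$. By~\eqref{eq:limit} we have
$\tau\,\vn\cdot\vb=\varpi\,\vn\cdot\vk$, and similarly for $\vn'$.
Hence $(\vn\cdot\vb)(\vn'\cdot\vk)=(\vn'\cdot\vb)(\vn\cdot\vk)$. The
elements $\vn\cdot\vb$ and $\vn'\cdot\vb$ of $K$ are linearly
independent over $\Q$, and so over $\cZ$. Thus $\vn\cdot\vk=0$. This
gives $\tau=0$, a contradiction.
\end{proof}

Since $\cT$ is Noetherian, there is an ideal $\fp$ that is maximal
among the ideals whose zero set contains $\vx_j$ for infinitely many
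$j$. Discard the indices $j$ for which $\vx_j$ is not a zero of $\fp$.
By maximality, a series that vanishes at infinitely many of the
remaining points belongs to $\fp$. It follows that $\fp$ is prime, and
that an element of $\cB=\cT/\fp$ is determined by its values at the
$\vx_j$.

Take $a$, $v_1,\dots,v_a$, and $g_1,\dots,g_r$ as in
Section~\ref{sec:tate}. Here $a\geq1$. Indeed, otherwise $\cB=\F$ and
all the $\vx_j$ coincide, contrary to Lemma~\ref{lem:distinct}.

\subsection{A Determinant Estimate}

For $l=2,\dots,s$ put $\Lambda_l=(b_lX_1-b_1X_l)/\varpi$. The common
kernel of these linear forms is the line spanned by $\vb$.
By~\eqref{eq:limit},
\begin{equation}\label{eq:Lambda}
 \Lambda_l(\vx_j)=b_1k_{j,l}-b_lk_{j,1},
\end{equation}
so their values obey the lower bound~\eqref{eq:lower}. This forces
algebraic relations between them in $\cB$.

\begin{lemma}\label{lem:det}
In the fraction field of $\cB$ we have
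$\trdeg_\F\F(\Lambda_2,\dots,\Lambda_s)\leq a$.
\end{lemma}
\begin{proof}
Suppose that $a+1$ of the $\Lambda_l$ are algebraically independent.
For a large integer $n$, let $\phi_1,\dots,\phi_M$ be the monomials of
degree at most $n$ in these elements, so that
$M\geq n^{a+1}/(a+1)!$. They are linearly independent in $\cB$, and
hence as functions on the points $\vx_j$. We can therefore find
indices $j_1,\dots,j_M$ such that
\[ \Delta=\det\big(\phi_m(\vx_{j_{m'}})\big)_{1\leq m,m'\leq M}\neq0 . \]
By~\eqref{eq:Lambda}, $\Delta$ is the value at the $\vk_j$ of a
polynomial over $K$ of degree at most $nM$. So~\eqref{eq:lower} gives
\begin{equation}\label{eq:detlower}
 \log\|\Delta\|\geq-q(d-1)nM .
\end{equation}

For an upper bound, note that each $\phi_m$ has norm at most $1$. The
generators $g_\lambda$ define a continuous surjection
$\cT_a^r\to\cB$. By the open mapping theorem there is a constant
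$C_1$, independent of $n$, such that
\[ \phi_m=\sum_{\lambda=1}^r\sum_{\alpha\in\N^a}
   c_{m,\lambda,\alpha}\,g_\lambda v_1^{\alpha_1}\cdots v_a^{\alpha_a},
   \qquad\|c_{m,\lambda,\alpha}\|\leq C_1 . \]
Enlarge $C_1$ so that also $\|g_\lambda(\vx_j)\|\leq C_1$ for all
$\lambda$ and $j$.

Expand $\Delta$ by multilinearity in its rows. Each term selects a
pair $(\lambda,\alpha)$ for every row, and it vanishes unless the $M$
pairs are distinct. By~\eqref{eq:schwarz} and the ultrametric
inequality, the term has absolute value at most
$C_1^{2M}\rho^{\sum|\alpha|}$, where the sum runs over the selected
pairs. Put $n_1=\lfloor(M/2r)^{1/a}\rfloor$. At most $rn_1^a\leq M/2$
pairs have $|\alpha|<n_1$, so $\sum|\alpha|\geq n_1M/2$ in every
non-zero term. Therefore
\[ \log\|\Delta\|\leq2M\log C_1-n_1M/4 . \]
Together with~\eqref{eq:detlower} this gives $n_1=O(n)$. But $n_1$ is
at least a positive constant times $n^{1+1/a}$ for large $n$, a
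contradiction.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:config}}

Work in the fraction field $L$ of $\cB$, and put
$\zeta_l=w_l\exp(iX_l)$. By~\eqref{eq:exact}, the point
$\boldsymbol{\zeta}=(\zeta_1,\dots,\zeta_s)\in(L^\times)^s$ is a
common zero of $Q_1,\dots,Q_s$. Dimension is preserved by extension of
the ground field, so
\begin{equation}\label{eq:zeta}
 \trdeg_\F\F(\boldsymbol{\zeta})\leq s-2 .
\end{equation}

Let $h$ be the dimension of the $\Q$-span of $X_1,\dots,X_s$ in
$L/\F$. If $\vn\cdot\vX$ belongs to $\F$, then $\vn\cdot\vx_j$ does
not depend on $j$. Lemma~\ref{lem:distinct} therefore shows that
$h\geq s-1$. Choose $h$ of the $X_l$ that are $\Q$-linearly
independent modulo $\F$. For the derivations of
Lemma~\ref{lem:derivations}, the corresponding columns of
$(\partial_\mu X_l)$ span all the others, so they have rank $a$. We
apply Theorem~\ref{thm:Ax} to the chosen elements $iX_l$ and
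$\zeta_l$. Together with~\eqref{eq:zeta}, this yields
\begin{equation}\label{eq:final}
 \trdeg_\F\F(\vX)\geq h+a-(s-2).
\end{equation}

\medskip\noindent\textbf{Case I: $h=s$.}
We have $\F(\vX)=\F(X_1,\Lambda_2,\dots,\Lambda_s)$. By
Lemma~\ref{lem:det} this field has transcendence degree at most $a+1$,
whereas~\eqref{eq:final} requires at least $a+2$.

\medskip\noindent\textbf{Case II: $h=s-1$.}
Now $\vn\cdot\vX\in\F$ for some non-zero $\vn\in\Z^s$. Since
$\vn\cdot\vb\neq0$, the $s$ linear forms
$\vn\cdot\vX,\Lambda_2,\dots,\Lambda_s$ span all linear forms. Hence
$\F(\vX)=\F(\Lambda_2,\dots,\Lambda_s)$. This field has transcendence
degree at most $a$, whereas~\eqref{eq:final} requires at least $a+1$.

\medskip
Both cases are impossible. This proves Lemma~\ref{lem:config}, and
with it Proposition~\ref{prop:count}.\qed

\section{Decidability Outside a Sparse Set}

We first combine the two preceding sections. No conjecture is needed
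for this step.

\begin{theorem}\label{thm:dichotomy}
For every instance exactly one of the following holds, and one can
decide which.
\begin{enumerate}
\item[(a)] The set of visits $H$ has bounded gaps.
\item[(b)] There are a decidable set $D\subseteq\N$, containing every
$m$ such that $H$ meets $[m,m+1]$, and rationals $\delta,T_0>0$ such
that $D(T)\leq T^{1-\delta}$ for all $T\geq T_0$.
\end{enumerate}
In case (b) one can compute $\delta$, $T_0$, and a decision procedure
for $D$. If moreover the instance is simple, then for every rational
$\varepsilon>0$ one can compute $T_\varepsilon$ such that
$D(T)\leq T^\varepsilon$ for all $T\geq T_\varepsilon$.
\end{theorem}
\begin{proof}
In case (a) the windows meeting $H$ have positive lower density, so
the two cases exclude each other. Run the algorithm of
Proposition~\ref{prop:codim}. It suffices to establish (b) when the
algorithm returns $\eta$ and $Q_1,\dots,Q_s$.

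For $m\geq1$ let
\[ \mu_m=\min_{t\in[m,m+1]}\max_l|Q_l(e^{i\vb t})| . \]
The function being minimised has a computable Lipschitz constant. By
sampling we can therefore compute a rational $\mu_m'$ with
$|\mu_m-\mu_m'|\leq\eta(m)$. Let $D$ consist of $0$ and those $m\geq1$
with $\mu_m'\leq2\eta(m)$. This set is decidable. Since $\eta$ is
decreasing, $D$ contains every $m$ such that $H$ meets $[m,m+1]$.
Conversely, every non-zero $m\in D$ satisfies $\mu_m\leq3\eta(m)$.
Below, all implied constants and all thresholds for $T$ are
computable.

Suppose first that the instance is not simple, so that $\eta(t)=C/t$.
Take $N$ from Proposition~\ref{prop:count} with $q=s+1$, and put
$R=\lfloor T^{1/(2N)}\rfloor$. For large $T$ we have $R\geq N$. All
but $O(\sqrt{T})$ elements $m\in D$ satisfy $m\geq3CR^N$, and hence
$\mu_m\leq R^{-N}$. The windows with $m\leq T$ are covered by at most
$T/R^q+1$ blocks of $R^q$ consecutive windows. Thus
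\[ D(T)\leq O(\sqrt{T})+\Big(\frac{T}{R^{s+1}}+1\Big)\,2N(7R)^s
   =O\big(T^{1-1/(2N)}\big), \]
and we may take $\delta=1/(3N)$.

Now suppose that the instance is simple, so that
$\eta(t)=C\lambda^t$. Given $\varepsilon$, choose $q>s/\varepsilon$,
take the corresponding $N$, and put $R=\lceil(T+1)^{1/q}\rceil$. Again
$R\geq N$ for large $T$. All but $O(\log T)$ elements $m\in D$ satisfy
$\mu_m\leq R^{-N}$, and a single block covers the windows with
$m\leq T$. Hence $D(T)=O(T^{s/q})$, which gives $T_\varepsilon$.
Taking $\varepsilon=1/2$ gives (b).
\end{proof}

For $E\subseteq\N$ write $S_E=\bigcup_{m\in\N\setminus E}[m,m+1]$. We
can now state the main result.

\begin{theorem}\label{thm:main}
There is a decidable set $E\subseteq\N$ with $E(T)=o(T)$ for which the
following hold.
\begin{enumerate}
\item[(i)] Given an instance, one can decide whether $H\cap S_E$ is
bounded and, if it is, compute an upper bound.
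\item[(ii)] Assume Schanuel's Conjecture. Given an instance, a
rational $B\geq0$, and a closed interval $I\subseteq\R_{\geq0}$,
bounded or not, whose finite endpoints are rational, one can decide
whether $H$ meets $I\cap([0,B]\cup S_E)$.
\end{enumerate}
If only simple instances are admitted, then the same holds for a
decidable set $E$ that satisfies $E(T)=O(T^\varepsilon)$ for every
$\varepsilon>0$.
\end{theorem}
\begin{proof}
Enumerate the instances effectively, with indices $n=1,2,\dots$. Let
$D_n$ be the set given by Theorem~\ref{thm:dichotomy} for the $n$th
instance in case (b), and let $D_n=\emptyset$ in case (a). Compute an
integer $T_n\geq2^n$ such that $D_n(T)\leq2^{-n}T$ for all
$T\geq T_n$, and define
\[ E=\bigcup_{n\geq1}\big(D_n\cap[T_n,\infty)\big). \]
Only indices $n\leq\log_2T$ contribute to $E\cap[0,T]$, so $E$ is
decidable. For each fixed $k$ we have
\[ E(T)\leq\sum_{n\leq k}D_n(T)+\sum_{n>k}2^{-n}T=o(T)+2^{-k}T . \]
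Hence $E(T)=o(T)$.

For the variant, enumerate only the simple instances, and choose
$T_n\geq2^n$ such that $D_n(T)\leq T^{1/n}$ for all $T\geq T_n$. Then
for each fixed $k$,
\[ E(T)\leq\sum_{n\leq k}D_n(T)+T^{1/k}\log_2T=O(T^{2/k}). \]

The rest of the proof is the same for both sets. Given an instance,
find its index $n$ and decide which case of
Theorem~\ref{thm:dichotomy} holds. In case (a) the windows meeting $H$
have positive lower density. Infinitely many of them therefore have
index outside $E$, and $H\cap S_E$ is unbounded. In case (b) every
$m\geq T_n$ such that $H$ meets $[m,m+1]$ belongs to $E$, so
$H\cap S_E\subseteq[0,T_n]$. This proves (i).

For (ii), the answer is positive if $I$ and $H\cap S_E$ are both
unbounded. Otherwise, by (i), the question concerns a computable
finite union of compact intervals with rational endpoints, and
Lemma~\ref{lem:bounded} applies.
\end{proof}

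Taking $A$ to be the companion matrix of~\eqref{eq:ode} and $Y$ a
coordinate hyperplane, we obtain the following.

\begin{corollary}
Subject to Schanuel's Conjecture, the Continuous Skolem Problem is
decidable on a fixed computable union of windows of density one. For
equations with simple characteristic roots, this union can be chosen
to omit at most $T^{o(1)}$ of the first $T$ windows.
\end{corollary}

Proposition~\ref{prop:codim} also identifies an estimate that would
allow $E=\emptyset$ for simple instances. It would suffice to compute
a time beyond which $\max_l|Q_l(e^{i\vb t})|>C\lambda^t$. We have
proved this inequality outside $T^{o(1)}$ of the first $T$ windows. We
have not proved it for all large $t$.

\appendix

\section{Sharpness}\label{sec:sharp}

We show that the exponent $\delta$ in Theorem~\ref{thm:dichotomy}
cannot be chosen independently of the instance, even for the
Continuous Skolem Problem with two rationally independent frequencies.
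In particular, the bound $T^\varepsilon$ fails without simplicity. For
$k\geq1$ consider the exponential polynomial
\[ f_k(t)=t\,\big(2-\cos t-\cos\sqrt2\,t\big)^k-1 . \]

\begin{proposition}
The zeros of $f_k$ fall under case (b) of
Theorem~\ref{thm:dichotomy}. For some $c>0$ and all large $T$, they
meet at least $c\,T^{1-1/(2k)}$ of the first $T$ windows.
\end{proposition}
\begin{proof}
Let $\vb=(1,\sqrt2)$ and $Q_l=(z_l-1)^{2k}$ for $l=1,2$. Every zero
$t$ of $f_k$ satisfies $|Q_l(e^{i\vb t})|\leq2^k/t$. So the proof of
Theorem~\ref{thm:dichotomy} gives (b).

Let $M$ and $n_0$ be positive integers. By the pigeonhole principle,
for at least $n_0/M-1$ integers $n\in[1,n_0]$ the number $n\sqrt2$ is
within $1/M$ of an integer. For these $n$,
\[ f_k(2\pi n)\leq2\pi n_0\,(2\pi^2/M^2)^k-1 . \]
The right-hand side is negative for a suitable $M=O(n_0^{1/(2k)})$.
Since $f_k(2\pi n+\pi)>0$, each of the corresponding intervals
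$(2\pi n,2\pi n+\pi)$ contains a zero. No window meets two of these
intervals, and the lower bound follows.
\end{proof}

\section{Proof of Lemma~\ref{lem:bounded}}\label{sec:bounded}

Membership of $t$ in $H$ is determined by the signs of finitely many
real exponential polynomials $f_1,\dots,f_k$ with algebraic
coefficients and exponents. We may assume that none of them is
identically zero. Such functions are effectively closed under sums,
products, and differentiation, and each solves an
equation~\eqref{eq:ode} with real algebraic data.
Theorem~\ref{thm:COW} and numerical approximation give their signs at
any rational point. We may therefore assume that $c<d$.

Put $f=f_1\cdots f_k$. Search for a subdivision of $[c,d]$ into closed
intervals $J$ of positive length with rational endpoints, together
with an integer $\mu\geq0$ for each $J$, such that
\begin{itemize}
\item $f^{(\mu)}$ has no zero in $J$, and
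\item if $\mu\geq1$ then $\sum_{j<\mu}(f^{(j)})^2$ has a zero in $J$.
\end{itemize}
Theorem~\ref{thm:COW} lets us test both conditions. The search
terminates because $f$ has finitely many zeros in $[c,d]$, each of
finite multiplicity.

By Rolle's theorem, $f$ has at most $\mu$ zeros in $J$, counted with
multiplicity. So it has none if $\mu=0$, and it vanishes at exactly
one point $t_J\in J$ if $\mu\geq1$. At every point of $J$ where
$f\neq0$, the sign vector of $(f_1,\dots,f_k)$ equals that at one of
the endpoints of $J$. At $t_J$, the function $f_l$ vanishes if and
only if it has a zero in $J$, which we can decide. If it does not
vanish there, then its sign is constant on $J$. We can thus list all
the sign vectors attained on $[c,d]$ and check whether one of them
implies membership of $H$.\qed

\end{document}
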